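\documentclass[amssymb,amsmath,pre,nofootinbib]{revtex4}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof:]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1}]}{\hfill$\Box$\end{trivlist}}
\newenvironment{remark}[1][Remarks:]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1}]}{\end{trivlist}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\mat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}

\begin{document}

\title{Planar Graphical Models which are Easy in an Unknown Gauge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A planar model whose vertex functions obey the Wick rule has a Pfaffian partition function, and so does any gauge transform of it. To use this fact one has had to know the gauge. We remove this requirement. Given a binary model on a plane graph, with no assumption on symmetry or degrees, we decide in polynomial time whether some edge-dependent gauge brings it to the Wick form. If one does, we find it and compute the partition function. For alphabets of up to three letters we obtain the same result, counting arithmetic operations, for arbitrary chains of holographic transformations through alphabets of any size. The proof rests on a rigidity theorem: at an indecomposable vertex of degree four or more the Wick gauge is essentially unique, and it solves explicit linear equations.
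\end{abstract}

\maketitle

\section{Introduction}

The planar Ising and dimer models are solvable because their partition functions are Pfaffians \cite{Ons,Kas,TF}. Valiant \cite{Val} found that many other planar counting problems become dimer problems after a linear change of basis on the edges. Chernyak and Chertkov \cite{CC} described this family in the language of statistical mechanics. Their main theorem concerns a planar graph in which the weights at each vertex are generated from pair weights by the Wick rule. It expresses the partition function as a Pfaffian whose size is twice the number of edges. The conclusion carries over to every model obtained by a gauge transformation, that is, by an independent change of basis on each edge. Closely related formulas appear in \cite{Bra,LMN}.

All these results begin once the gauge is known. Is such a model still easy when we are handed only its tables of weights? There is then an unknown $2\times2$ matrix on every edge. These matrices must satisfy nonlinear equations at every vertex, and the equations are coupled across the whole graph.

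We show that this system can be solved in polynomial time. Informally, the reason is as follows. Take three consecutive edges at a vertex, fix vectors on all its edges except the first and the third, and form the determinant of the remaining $2\times2$ matrix. For a Wick function this determinant is even in the variable of the middle edge. This is a {\it linear} condition on the gauge of that edge, and it involves no other edge. Either these conditions determine the gauge, or the vertex splits into smaller ones. After all splittings only vertices of degree at most three retain any freedom. Their equations separate into purely additive and purely multiplicative systems.

The results are the following.
\begin{itemize}
\item For any binary planar model one can decide in polynomial time whether a Wick gauge exists, and if so find it and compute the partition function. The method also handles vertex functions given as black boxes, and tolerates a few non-Wick vertices at unknown places.
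\item For alphabets of at most three letters one can decide whether {\it any} chain of edge-wise linear transformations leads to a Wick model, with any number of fermions per edge. For these alphabets this addresses the first problem on the list that closes \cite{CC}.
\end{itemize}

The closest earlier result is that of Cai and Lu \cite{CL}, who decide in polynomial time whether {\it symmetric} vertex functions become matchgates in {\it one basis common to all edges}. Cai, Guo and Williams \cite{CGW} allow asymmetric functions, but again with a common basis, and with affine or product-type functions in place of matchgates. Edge-dependent bases were studied on the hexagonal lattice by Li \cite{Li}, and by Morton \cite{Mor}, who treated a single vertex of degree three. Margulies and Morton \cite{MM} wrote down the general polynomial system and solved small instances with Gr\"obner bases. We know of no earlier polynomial-time algorithm for that system. The basis collapse theorems \cite{CF,Chen,Xia} bound the size of a useful common basis (see \cite{LM} for their limits), which is a different question from finding one.

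We do not claim that the models rejected by our test are hard, and recognition remains open for alphabets of four or more letters.

Section \ref{sec:def} introduces the objects and states the two theorems. Section \ref{sec:rigid} proves rigidity. Section \ref{sec:build} constructs the gauge of a binary model. Section \ref{sec:alph} treats transformations which change the alphabet, and Section \ref{sec:disc} lists open problems.

\section{Objects, Models and Main Statements}
\label{sec:def}

Throughout, ${\cal G}$ is a loopless graph drawn in the plane, with edge set $E$. The half-edges at a vertex are its {\it legs}, numbered counterclockwise. An {\it interval} is a set of cyclically consecutive legs. Connected components are treated separately.

\subsection{Graphical Models and their Transformations}

A {\it model} assigns an alphabet of $q_e$ letters to each edge $e$, and to each vertex $v$ a table $f_v$ of complex numbers indexed by the letters on its legs. Its partition function is
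\begin{equation}
Z=\sum_{\pi}\prod_v f_v(\pi_v),
\end{equation}
where $\pi$ assigns a letter to every edge. The model is {\it binary} if all $q_e=2$. We identify a table with the multilinear form $f(u_1,\dots,u_d)$ whose values on the standard basis vectors it lists.

\begin{definition}[Gauge. Transfer. Holographic equivalence.]
A gauge is a choice, for every edge, of a basis of $\mathbb{C}^{q_e}$ at one end and of the dual basis, with respect to the dot product, at the other.

More generally, let $e$ join $v$ and $w$, and suppose $f_v=Mg_v$, where a $q_e\times q'$ matrix $M$ acts on the index of $e$. The transfer of $M$ replaces $q_e$, $f_v$, $f_w$ by $q'$, $g_v$, $M^Tf_w$. Two models are holographically equivalent if a finite chain of transfers connects them.
\end{definition}

Transfers preserve $Z$, and the inverse of a transfer is a transfer. Gauge transformations are the case of invertible $M$. The basis transformations of \cite{Val} consist of one transfer per edge.

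\subsection{Wick Functions}

We regard a binary table as a function of the set $S$ of legs carrying the letter $1$. Given pair weights $a_{kl}=a_{lk}$, let $\Pf(a_S)$ be the sum of $\pm\prod a_{kl}$ over the partitions of $S$ into pairs, with the minus sign when the number of crossings is odd. It vanishes when $|S|$ is odd.

\begin{definition}[Wick function. Wick gauge. Multi-wire Wick model.]
A binary table $f$ is a Wick function if $f=0$, or if for some set $z$ with $f(z)\ne0$ and some pair weights
\begin{equation}
f(z\triangle S)=f(z)\Pf(a_S)\qquad\mbox{for all }S.
\label{wick}
\end{equation}
A Wick gauge of a binary model is a gauge in which all its tables are Wick functions. In a multi-wire Wick model each edge is a bundle of $k_e\ge0$ parallel binary wires, so that $q_e=2^{k_e}$, and each table is a Wick function of its wires.
\end{definition}

We use three known facts \cite{Val,Bra,CG}.
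\begin{itemize}
\item[(F1)] Wick functions are exactly the signatures of planar matchgates. Eq.~(\ref{wick}) then holds, with suitable pair weights, for every $z$ with $f(z)\neq0$. A Wick function is supported on sets of one parity, and for degree at most three this condition is sufficient. An even Wick function of degree four satisfies
\begin{equation}
f_{0000}f_{1111}+f_{1010}f_{0101}=f_{1100}f_{0011}+f_{1001}f_{0110}.
\label{mgi}
\end{equation}
\item[(F2)] A planar network of Wick functions, with its free legs on the outer face, contracts to a Wick function.
\item[(F3)] The partition function of a planar model of Wick functions, specified by the data $z,f(z),a$, can be computed with ${\rm poly}(|E|)$ arithmetic operations. For data in $\mathbb{Q}(i)$ it can be computed in polynomial time.
\end{itemize}

\subsection{Axes and Atoms}

By (F1) and (F2), rescaling or exchanging the two basis vectors on a leg preserves the Wick property. So only the pair of lines they span matters, and we record it as the pair of eigenlines of a matrix.

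\begin{definition}[Axis.]
An axis is an invertible traceless $2\times2$ matrix $P$, taken up to a scalar. It satisfies $P^2=\delta\cdot{\rm Id}$ with $\delta=-\det P$. Axes $P_1,\dots,P_d$ fit $f$ if $f$ is a Wick function in their eigenbases.
\end{definition}

Finding a Wick gauge means finding axes that fit every vertex and are transposes of each other at the two ends of every edge.

\begin{definition}[Rank of an interval. Atom.]
The rank of an interval $I$ is the rank of $f$ viewed as a matrix, with rows indexed by the letters on $I$ and columns by the other letters. A nonzero binary table of degree $d$ is an atom if no interval with $1\le|I|\le d-1$ has rank one, and no interval with $2\le |I|\le d-2$ has rank two.
\end{definition}

Being an atom does not depend on the gauge. For two legs $j,k$ let $\Delta_{jk}f$ be the determinant of $f$ as a bilinear form in $u_j,u_k$. It is quadratic in each remaining argument. For $d\ge3$, fixing all of these arguments except $u_j$ turns $\Delta_{j-1,j+1}f$ into a quadratic form $u_j^T\Phi u_j$ with $\Phi$ symmetric. We denote by $H_j(f)$ the linear span of all matrices $\Phi$ obtained in this way.

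\subsection{Rigidity and Recognition}

\begin{theorem}
\label{th:rigid}
Let $f$ be an atom of degree at least four which some axes fit. Then $\dim H_j(f)=2$ for every leg $j$, and $P_j$ is, up to a scalar, the only nonzero traceless solution of
\begin{equation}
P_j^T\Phi=\Phi P_j\qquad\mbox{for all }\Phi\in H_j(f).
\label{linear}
\end{equation}
\end{theorem}

The main theorem follows. In parts (b)--(d) the weights are complex, and an {\it operation} is an arithmetic operation, a zero test or a square root. In parts (a)--(c) we assume that no table is identically zero, since otherwise $Z=0$.

\begin{theorem}
\label{th:main}
(a) Given a binary model by its rational tables, one can decide in deterministic polynomial time whether it has a Wick gauge. If it has, one can find such a gauge and compute $Z$ exactly in polynomial time.

(b) Suppose the forms $f_v$ of a binary model can only be evaluated at chosen vectors. Then the same tasks can be done, with error probability at most $1/3$, using ${\rm poly}(|E|)$ operations and evaluations, whatever the degrees.

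(c) Suppose that in some gauge all tables of a binary model are Wick functions, except at a set of vertices whose degrees sum to $D$. Then $Z$ can be computed with $2^{O(D)}$ times polynomially many operations in the size of the tables. Neither the gauge nor the set need be given.

(d) Given a model with all $q_e\le3$, one can decide whether it is holographically equivalent to a multi-wire Wick model, and if so compute $Z$, deterministically and with polynomially many operations in the size of the tables.
\end{theorem}

\begin{remark}
(i) The models of \cite{CC} have $z=\emptyset$ and $f(\emptyset)=1$ at every vertex. If a Wick gauge exists and $Z\ne0$, some configuration has nonzero weight in that gauge. Renaming its letters $0$ gives a model of this form, times a constant. The Pfaffian formula of \cite{CC} then applies on the original graph.

(ii) In (d) the intermediate alphabets, the numbers of wires and the length of the chain are all unrestricted.
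\end{remark}

\section{Proof of the Rigidity of the Gauge}
\label{sec:rigid}

\subsection{Two Factorization Lemmas}

Both lemmas of this Subsection are known, and we include their short proofs. The first is the decomposability test of Shpilka and Volkovich \cite{SV}. The second is an algebraic form of the mode-wise decomposition of Gaussian states \cite{BR}, and versions of it underlie basis collapse \cite{CF,Chen,Xia}.

\begin{lemma}
\label{lem:factor}
Let $f\neq0$ be binary. If $\Delta_{jk}f\equiv0$, then $f$ is a product of two multilinear forms in complementary sets of legs, one containing $j$ and the other $k$. If this holds for all $j\in I$ and $k\notin I$, then $I$ has rank one.
\end{lemma}
\begin{proof}
The matrix of $f$ in $u_j,u_k$ has rank one over the polynomial ring in the other arguments. By unique factorization it is a polynomial column times a polynomial row. This factors $f$, and factors of a multilinear form are multilinear in complementary sets of legs. Under the second hypothesis no irreducible factor meets both $I$ and its complement.
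\end{proof}

\begin{lemma}
\label{lem:cut}
Let $f\neq 0$ satisfy Eq.~(\ref{wick}). Let $I$ be an interval with complement $J$, and let $r$ be the rank of $(a_{kl})_{k\in I,l\in J}$. Then $I$ has rank $2^r$, and $f$ is the contraction of two Wick functions along $r$ parallel wires, one carrying the legs $I$ and the other the legs $J$.
\end{lemma}
\begin{proof}
We may assume that $z=\emptyset$, that $f(\emptyset)=1$ and that $I$ precedes $J$. In Grassmann variables
\[
\sum_Sf(S)\,\theta_S=\exp\Big(\sum_{k<l}a_{kl}\theta_k\theta_l\Big)=\exp\Big(Q_I+\sum_{s=1}^r\alpha_s\beta_s+Q_J\Big)=\sum_{R\subseteq\{1,\dots,r\}}\big(e^{Q_I}\alpha_R\big)\big(\bar\beta_R\,e^{Q_J}\big).
\]
Here $Q_I,Q_J$ collect the pairs inside $I,J$, and the $\alpha_s$ and $\beta_s$ are independent linear forms in the variables of $I$ and $J$ respectively. Products are in increasing order, or in decreasing order when barred. Each of the two families of brackets is linearly independent, which gives the rank. The first bracket is the coefficient of $\bar\eta_R$ in $\exp(Q_I+\sum\alpha_s\eta_s)$, and the second is the coefficient of $\eta_R$ in $\exp(\sum\eta_s\beta_s+Q_J)$. These exponentials generate Wick functions with legs ordered as $(I,\eta_r,\dots,\eta_1)$ and $(\eta_1,\dots,\eta_r,J)$.
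\end{proof}

\subsection{The Wick Rule in an Arbitrary Basis}

The next statement tests given axes without diagonalizing them.

\begin{proposition}
\label{prop:test}
Axes $P_1,\dots,P_d$ fit a binary table $f\ne0$ if and only if
\begin{itemize}
\item[(i)] $f(P_1u_1,\dots,P_du_d)$ is a multiple of $f(u_1,\dots,u_d)$, and
\item[(ii)] for all $j<k$, substituting $P_lu_l$ for $u_l$ on all legs $j<l<k$ multiplies $\Delta_{jk}f$ by $\prod_{j<l<k}\delta_l$.
\end{itemize}
\end{proposition}
\begin{proof}
Both conditions are unaffected by changes of basis and by rescaling the axes. So let all $P_l=\mat100{-1}$. Then (i) says that $f$ has definite parity.

Let $f$ be a Wick function, and fix vectors $u_l$ on the two arcs between $j$ and $k$. To the legs of each arc attach the table
\[
(x,s)\mapsto \Big[\,s+\sum_lx_l\mbox{ is even}\,\Big]\prod_lu_l(x_l),
\]
which has one extra leg $s$. This table is a planar contraction of even functions of degree at most three. (It is the usual device by which boundary fields or boundary monomers keep a model Pfaffian, cf.~\cite{GJL}.) By (F2) the result $g(x_j,s,x_k,s')$ is a Wick function. Put
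\[
D(\tau)=\det\Big(\sum_{s,s'}\tau^s g(x,s,x',s')\Big)_{x,x'} .
\]
Then $D(1)$ and $D(-1)$ are the values of $\Delta_{jk}f$ before and after the substitution. If $g$ is even, the coefficient of $\tau$ in the quadratic polynomial $D$ is the difference of the two sides of Eq.~(\ref{mgi}), so it vanishes. If $g$ is odd, exchanging the letters on leg $j$ makes it even and only changes the sign of $D$. This proves (ii).

Conversely, assume (i) and (ii). After exchanging letters and rescaling, $f(\emptyset)=1$, and so $f$ is even. Let $w$ be the Wick function which agrees with $f$ on sets of size at most two. Suppose $S$ is a minimal set with $\epsilon=f(S)-w(S)\neq0$. Then $|S|\ge4$. Let $j<l<k$ be its first three elements. Put $u_i=(1,0)$ for $i\notin S$ and $u_i=(1,x_i)$ for $i\in S\setminus\{j,k\}$. The matrices of $f$ and $w$ in $u_j,u_k$ now differ only in the entry $(1,1)$. Therefore
\[
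\Delta_{jk}f-\Delta_{jk}w=\epsilon\,w_{00}\prod_{i\in S\setminus\{j,k\}}x_i,
\]
where the entry $w_{00}$ has constant term $1$. The right side contains a monomial of degree one in $x_l$. The left side is even in $x_l$, because $f$ and $w$ both satisfy (ii). This contradiction shows that $f=w$.
\end{proof}

Apply (ii) to the two neighbors of leg $j$, renumbering the legs cyclically if needed. This gives $P_j^T\Phi P_j=\delta_j\Phi$. Hence, for $d\geq3$, {\it fitting axes always satisfy Eq.~(\ref{linear})}. For $P_j=\mat\alpha\beta\gamma{-\alpha}$ that equation reads
\begin{equation}
\Phi_{00}\,\beta-2\Phi_{01}\,\alpha-\Phi_{11}\,\gamma=0.
\label{linear2}
\end{equation}
Its solutions form a space of dimension $3-\dim H_j(f)$.

\subsection{Atoms Are Rigid}

\begin{proof}[Proof of Theorem \ref{th:rigid}:]
Number the legs $0,1,\dots,n$ cyclically, with $n\ge3$, and work in bases where $f$ is a Wick function. By Eq.~(\ref{linear2}) it suffices to exclude $\dim H_0(f)\le1$. Suppose that this holds.

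{\it Step 1.} The quadratic forms in $H_0(f)$ have a common zero $b\ne0$. Thus $F=f(b,u_1,\dots,u_n)$ satisfies $\Delta_{1n}F\equiv0$. Since the interval $\{0\}$ has rank two, both letters on leg $0$ occur in the support of $f$. We can therefore choose $z$ in the support so that $b$ has a nonzero coordinate at the letter which $z$ puts on leg $0$. After exchanging letters and rescaling, $z=\emptyset$, $f(\emptyset)=1$ and $b=(1,t)$. Put $c_k=ta_{0k}$. By Eq.~(\ref{wick}) the entries of $F$, for $j<k<l<m$, are
\begin{equation}
\begin{gathered}
F_\emptyset=1,\qquad F_k=c_k,\qquad F_{kl}=a_{kl},\qquad F_{jkl}=c_ja_{kl}-c_ka_{jl}+c_la_{jk},\\
F_{jklm}=a_{jk}a_{lm}-a_{jl}a_{km}+a_{jm}a_{kl}.
\end{gathered}
\label{entries}
\end{equation}
By Lemma \ref{lem:factor} the legs $1,\dots,n$ are divided into two sides $A\ni1$ and $B\ni n$ such that $F_{S\cup T}=F_SF_T$ for $S\subseteq A$, $T\subseteq B$. Call a pair $k<l$ of these legs a {\it chord} if $\mu_{kl}=a_{kl}-c_kc_l$ is nonzero. Both ends of a chord lie on the same side.

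{\it Step 2. Chords on different sides do not cross.} Suppose $j<k<l<m$, with chords $jl$ and $km$ on different sides. Then Eq.~(\ref{entries}) and the product rule give
\[
c_ka_{jl}=F_{jkl}=2c_jc_kc_l-c_ka_{jl}.
\]
So $c_k\mu_{jl}=0$, and $c_k=0$. The triple $k,l,m$ gives $c_l=0$ in the same way. Hence $a_{jl}=\mu_{jl}$ and $a_{km}=\mu_{km}$ are nonzero. But
\[
a_{jl}a_{km}=F_{jklm}=2c_jc_kc_lc_m-a_{jl}a_{km}=-a_{jl}a_{km},
\]
which is a contradiction.

{\it Step 3.} Put $m_0=1$. As long as some chord has its left end at most $m_i$ and its right end beyond $m_i$, let $(k_{i+1},m_{i+1})$ be such a chord with the largest right end. We claim that every $m_i$ lies in $A$. Assume this for $m_i$. If $k_{i+1}=m_i$, as is always the case for $i=0$, then $m_{i+1}\in A$. Otherwise the maximality of $m_i$ gives
\[
k_i\le m_{i-1}<k_{i+1}<m_i<m_{i+1}.
\]
The two chords cross, so $m_{i+1}\in A$ by Step 2. The process therefore stops at some $m\in A$, and $m<n$. At that point
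\begin{equation}
a_{kl}=t^2a_{0k}a_{0l}\qquad\mbox{for all }1\le k\le m<l\le n.
\label{rankone}
\end{equation}

{\it Step 4.} Let $I$ be either $\{1,\dots,m\}$ or $\{m+1,\dots,n\}$. By Eq.~(\ref{rankone}) every column of $(a_{kl})_{k\in I,l\notin I}$ is a multiple of the column $l=0$. By Lemma \ref{lem:cut}, $I$ has rank at most two. Since $n\ge3$, one of the two choices has $2\le|I|\le n-1=d-2$. So $f$ is not an atom, contrary to the assumption.
\end{proof}

\begin{remark}[Remark:]
Degree four can be checked by hand. With $u_i=(1,x_i)$ and $p=\Pf(a_{\{1,2,3,4\}})$,
\[
\Delta_{13}f=a_{13}-a_{12}a_{23}\,x_2^2-a_{14}a_{34}\,x_4^2+a_{24}\,p\,x_2^2x_4^2.
\]
The $2\times2$ determinant of these coefficients is $-(a_{13}a_{24}-a_{14}a_{23})(a_{13}a_{24}-a_{12}a_{34})$. It is nonzero exactly when the intervals $\{1,2\}$ and $\{2,3\}$ both have rank four.
\end{remark}

\section{Construction of a Wick Gauge}
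\label{sec:build}

This Section proves parts (a)--(c) of Theorem \ref{th:main}. We split the vertices into atoms, list the axes that fit each atom, and then match the axes along the edges.

\subsection{Splitting Vertices into Atoms}

The following procedure is modelled on the split decomposition of graphs \cite{Cun}.

\begin{lemma}
\label{lem:split}
A nonzero binary table $f$ of degree $d$ is, up to a constant, the contraction of a plane forest of atoms of total degree at most $5d$. Each atom is a nonsingular $2\times2$ matrix or is obtained by fixing some arguments of $f$. Axes fit $f$ if and only if they extend to the inner edges of the forest so as to fit all the atoms.
\end{lemma}
\begin{proof}
If an interval $I$ with complement $J$ has rank one, choose vectors $y$ with $f(y)\neq0$ and write
\[
f(u_I,u_J)=f(u_I,y_J)\,f(y_I,u_J)/f(y).
\]
Repeat this on the pieces as long as possible.

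Next suppose that in a piece, again called $f$, an interval $I$ has rank two and $|I|,|J|\ge2$. By Lemma \ref{lem:factor} there are $j\in I$ and $k\in J$ with $\Delta_{jk}f\not\equiv0$. Choose vectors $y$ on the other legs for which the matrix $N$ of $f$ in $u_j,u_k$ is nonsingular. Let $f^I$ be $f$ with the legs $J\setminus\{k\}$ fixed at $y$, and let $f^J$ be $f$ with the legs $I\setminus\{j\}$ fixed at $y$. Since the rank is two,
\begin{equation}
f(u_I,u_J)=\sum_{x,x'\in\{0,1\}}f^I(u_I,e_{x'})\,(N^{-1})_{x'x}\,f^J(e_x,u_J),
\end{equation}
where $e_0,e_1$ is the standard basis. Replace $f$ by this path of three vertices, and repeat. No interval of rank one reappears, since its side avoiding the new leg would have had rank one before the split. Each split preserves the sum of $({\rm degree}-2)$, produces two pieces of degree at least three, and adds four legs. So there are at most $d$ such splits, and the bound follows.

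If axes fit the pieces of a split, they fit $f$ by (F2). Conversely, if axes fit $f$, Lemma \ref{lem:cut} factors $f$ into two Wick functions joined by no wire or by one wire. A factorization of a matrix through a space of dimension equal to its rank is unique up to a change of basis in that space. So, in suitable bases on the new edges, our pieces are these two Wick functions and the middle vertex is the identity.
\end{proof}

From now on all vertices of the model are atoms.

\subsection{Axes which Fit One Atom}

{\bf Degree four or more.} By Theorem \ref{th:rigid} there is at most one candidate. We compute it from Eq.~(\ref{linear}) and test it with Proposition \ref{prop:test}.

{\bf Degree three.} Write $u_j=(\xi_j,\eta_j)$. By Lemma \ref{lem:factor} the quadratic form $\Delta_{23}f$ is nonzero. According as it has two roots or a double root, a change of bases brings $f$ to one of the classical normal forms \cite{DVC}
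\[
f^{\times}=\xi_1\xi_2\xi_3+\eta_1\eta_2\eta_3,\qquad f^{+}=\eta_1\xi_2\xi_3+\xi_1\eta_2\xi_3+\xi_1\xi_2\eta_3 .
\]
The bases are found by linear algebra from the roots, at which the matrix of $f$ in $u_2,u_3$ has rank one. On every leg $H_j$ is spanned by the form $\xi\eta$ in the first case and by $\xi^2$ in the second. Eq.~(\ref{linear2}) leaves one parameter per leg. By (F1) only condition (i) of Proposition \ref{prop:test} remains. Substitution shows that the fitting axes are exactly
\begin{eqnarray}
f^\times:&\quad P_j=\mat01{s_j}0,&\quad s_j\in\mathbb{C}\setminus\{0\},\quad s_1s_2s_3=1;\label{mult}\\
f^+:&\quad P_j=\mat10{s_j}{-1},&\quad s_j\in\mathbb{C},\quad s_1+s_2+s_3=0.\label{add}
\end{eqnarray}

{\bf Degree one.} In a suitable basis $f=\xi$. The fitting axes have the form in Eq.~(\ref{add}), with $s$ arbitrary.

{\bf Degree two.} Here $f=u_1^TNu_2$ with $N$ nonsingular. Axes fit if and only if $P_2$ is proportional to $N^{-1}P_1^TN$.

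Nonzero traceless matrices up to scale form a projective plane, and the axes are its points off the conic $\det P=0$. At a leg of an atom of degree one or three the axis is thus confined to a line. In Eq.~(\ref{mult}) this line meets the conic at the two points $s=0,\infty$. In Eq.~(\ref{add}) it meets the conic only at $s=\infty$. This difference will keep the two kinds of equations apart.

\subsection{Matching the Axes along the Edges}
\label{subsec:match}

Call an atom of degree other than two a {\it node}. A {\it link} is a path between two nodes, possibly the same one, whose interior vertices have degree two. A {\it ring} is a component without nodes. Along a link the axis at one end determines all the others, through linear maps which preserve the determinant.

{\it Step 1.} Compute the axes of all nodes of degree four or more. A node {\it fails} if it has none.

{\it Step 2.} Going around a ring gives a linear map $L$ on traceless matrices which preserves the determinant. We need an invertible $P$ with $LP=P$ or $LP=-P$. Solve both linear systems, and test the quadratic form $\det$ on the basis vectors of each solution space and on their pairwise sums. The ring {\it fails} if no invertible solution exists.

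{\it Step 3.} Each end of a link confines the axis to a point or a line. Transport both conditions to the same end. The link {\it fails} if no axis satisfies both, and is {\it pinned} if exactly one does. In the only remaining case the two conditions are the same line, and the link is {\it free}.

At the two ends of a free link the parameters $s,s'$ are projective coordinates on one line, whose intersection with the conic is the same from both ends. So either both ends are as in Eq.~(\ref{mult}) and $s'=cs^{\pm1}$, or both are as in Eq.~(\ref{add}) and $s'=cs+c'$. In both cases $c\ne0$.

{\it Step 4.} A {\it cluster} is a connected component of the graph formed by the nodes of degree one or three and the free links. Substitute the values on the pinned links. Each cluster then has one unknown per free link and one equation per node of degree three. Different clusters share no unknowns, and by Step 3 each cluster is entirely additive or entirely multiplicative. A cluster {\it fails} if its system has no solution.

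An additive system is solved by Gaussian elimination. In a multiplicative cluster choose a spanning tree. Invert some of the equations so that each tree unknown has opposite exponents at its two ends. The product of all the equations then reads
\begin{equation}
\prod_{\ell\ {\rm not\ in\ the\ tree}}s_\ell^{\,n_\ell}=C,\qquad n_\ell\in\{0,\pm2\},\quad C\neq0.
\label{cluster}
\end{equation}
If all $n_\ell=0$, it is solvable only for $C=1$, and then we take all $s_\ell=1$. Otherwise we solve for one unknown with $n_\ell\neq0$ by a square root and set the others to $1$. The tree unknowns are then determined from the leaves towards the root, and the equation at the root follows from Eq.~(\ref{cluster}).

Every condition used above is necessary, and together they say that the axes fit all atoms. By Lemma \ref{lem:split}, {\it a Wick gauge exists if and only if nothing fails}, and in that case we have constructed one.

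\subsection{Computing the Partition Function}

\begin{proof}[Proof of Theorem \ref{th:main}(a):]
A table of degree $d$ has $2^d$ entries and $O(d^2)$ intervals. The polynomials in Lemma \ref{lem:split}, in Proposition \ref{prop:test} and in the definition of $H_j$ have at most $3^d$ monomials, so they can be expanded in polynomial time. They have degree at most two in each coordinate. The vectors $y$ can therefore be found one coordinate at a time, with entries in $\{0,1,2\}$. Every atom is a restriction of an input table or the inverse of such a $2\times 2$ restriction, so its entries are rationals of polynomial length. The same holds for the axes of Steps 1 and 2, the maps along the links, the lines and the pinned axes.

Additive clusters are defined over $\mathbb{Q}$. At a multiplicative node the normal form is defined over a field $K$ of degree at most two. The forms $\Delta_{23}f,\Delta_{13}f,\Delta_{12}f$ have the same discriminant, Cayley's hyperdeterminant. So $K$ is, on each leg, the field of the two points where the line meets the conic. It follows that $K$ is constant on a cluster. The solution of the cluster consists of products of polynomially many short numbers in $K(\sqrt C)$. An eigenbasis requires one more square root. Thus each basis is given by algebraic numbers of degree at most eight and polynomial length. All the decisions were exact and took place in a single field $K$ at a time.

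The square roots from different edges could together generate a large field, so we evaluate $Z$ by rounding. Clear denominators, so that $Z$ is an integer. The basis matrices and their inverses have norm at most $2^{\rm poly}$, and can be approximated to any polynomial number of bits in polynomial time. The largest entry of each transformed table therefore has modulus between $2^{-\rm poly}$ and $2^{\rm poly}$. Choose $z$ at which the entry has at least half this modulus, and approximate $f(z)$ and the pair weights by elements of $\mathbb{Q}(i)$. The approximate data define exact Wick functions, whose partition function we compute by (F3). It is a sum of $2^{|E|}$ products of entries of size at most $2^{\rm poly}$. So polynomially many bits bring it within $1/3$ of $Z$, and we round.
\end{proof}

For complex tables the same algorithm uses polynomially many operations, and (F3) is applied directly.

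\begin{proof}[Proof of Theorem \ref{th:main}(b):]
Atoms of degree at most three are read in full. Every other use of a table is an identity test, or a search for a nonzero value, for a polynomial of degree $O(d)$ which is computed by a bounded number of evaluations of $f_v$.

Indeed, an interval has rank at most $r\le2$ exactly when $\det\big(f(u_I^{(i)},u_J^{(j)})\big)_{i,j\le r+1}$ vanishes identically. Two independent elements of $H_j$ are certified by a $2\times2$ minor. Condition (i) of Proposition \ref{prop:test} is the identity $f(Pu)f(u')=f(u)f(Pu')$, and (ii) is an identity as it stands. Once the gauge is known, $z$ is found by fixing the legs one at a time to basis vectors while keeping the form nonzero. The pair weights then take $O(d^2)$ evaluations.

There are ${\rm poly}(|E|)$ tests. By the Schwartz--Zippel lemma, random points from a grid of polynomial side answer all of them correctly with probability at least $2/3$. Finally apply (F3).
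\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(c):]
To {\it cut} an edge is to drop the requirement that the axes at its ends agree. Run Steps 1--4 without stopping at a failure. Cut all edges at a failed node, one edge of each failed ring or link, and one edge of some link at each failed cluster. An end of a cut link gives its cluster an unknown which occurs at that node only. Any cluster with such an unknown is solvable, by working along a spanning tree towards that node. We thus obtain axes fitting all atoms except the failed nodes.

To count the cuts, mark the atoms that come from the exceptional vertices. Their total degree is at most $5D$. Also mark the links and rings which contain or end at a marked atom; there are at most $5D$ of these. By Lemma \ref{lem:split} the assumed gauge extends to axes fitting all unmarked atoms. So every failed node, ring or link is marked. Every failed cluster meets a marked link, since otherwise those axes would solve its system. Hence $O(D)$ edges are cut.

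On each cut edge expand the identity tensor in the four products of basis vectors of its two ends, using any basis at a failed node. In each of the $4^{O(D)}$ terms the failed nodes become numbers, and the rest is a planar model of Wick functions. Apply (F3) to each term.
\end{proof}

\section{Transformations which Change the Alphabet}
\label{sec:alph}

We now prove part (d) by showing that a chain of transfers, however large its intermediate alphabets, achieves no more than a gauge transformation of a reduced model. Here ${\cal G}$ is connected.

\subsection{Concise Models}

Call a model {\it concise} if every table has rank $q_e$ on each of its legs $e$. If some leg has rank $q'<q_e$, then $f_v=Mg_v$ for a $q_e\times q'$ matrix $M$, and a transfer shrinks the alphabet. After at most $\sum_eq_e$ such steps the model is concise. If a zero table appears, all alphabets shrink to the empty one and $Z=0$. We call this outcome the {\it empty model}.

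\begin{lemma}
\label{lem:concise}
Holographically equivalent concise models differ by a gauge transformation.
\end{lemma}
\begin{proof}
We use a version of belief propagation whose messages are subspaces. For a leg $h$ let $\bar h$ be the other half of its edge. Call a family of subspaces $T_h\subseteq\mathbb{C}^{q_e}$ {\it consistent} if each $T_h$ is spanned by the contractions of the table at $h$ with vectors of $T_{\bar k}$ on all its other legs $k$. This rule is monotone, so iterating it from the full spaces gives a largest consistent family $T$.

Restrict each form $f_v$ to arguments in the spaces $T_{\bar h}$. By consistency it descends to the quotients
\[
T_{\bar h}\,/\,(T_{\bar h}\cap T_h^{\perp}).
\]
The quotients at the two ends of an edge are dual to each other. They define a model up to gauge, which we call the {\it core}. A concise model is its own core, so it suffices to show that a transfer preserves the core.

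Let the transfer replace $f_v=Mg_v$ and $f_w$ by $g_v$ and $M^Tf_w$. Let $h$ be the leg at $v$ and $\bar h$ the leg at $w$. Given a consistent family $T$ of the old model, define $T'_h$ and $T'_{\bar h}$ by the rule of the new model, and keep all the other subspaces. Then
\begin{equation}
T_h=MT'_h,\qquad T'_{\bar h}=M^TT_{\bar h}.
\label{messages}
\end{equation}
By Eq.~(\ref{messages}) the contractions arriving at the other legs of $v$ and $w$ are unchanged, so $T'$ is consistent. The map $T\mapsto T'$ is monotone, and the inverse transfer supplies a monotone inverse. So the largest families correspond.

The surjections $M:T'_h\to T_h$ and $M^T:T_{\bar h}\to T'_{\bar h}$ satisfy $(Mt')\cdot t=t'\cdot(M^Tt)$. They therefore induce mutually adjoint isomorphisms of the quotients. These isomorphisms identify the restricted forms at $v$ and at $w$, so the two cores differ by a gauge transformation.
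\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(d):]
A multi-wire Wick model can be made concise within its own class, unless it becomes empty. Indeed, suppose a bundle at a nonzero table has deficient rank. Lemma \ref{lem:cut} writes the table as $Mg_v$, where $M$ and $g_v$ are Wick functions joined by fewer wires. By (F2), $M^Tf_w$ is again a Wick function.

Now make the given model concise. Its alphabets still have at most three letters. If it is empty, it is equivalent to the Wick model with zero tables, and $Z=0$. Otherwise, by Lemma \ref{lem:concise}, it is equivalent to a multi-wire Wick model exactly when it is a gauge transform of a concise one. All alphabet sizes must then be powers of two, so we reject if some $q_e=3$. If none is, delete the edges with $q_e=1$ and apply Section \ref{sec:build} to the remaining binary model.
\end{proof}

The proof applies to alphabets of any size, provided that those of the concise model have at most three letters.

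\subsection{Example: the $\#X$-matching Model}

In \cite{CC} this model is solved through a three-letter alphabet, and is offered as a case which binary gauges do not appear to reach. Lemma \ref{lem:concise} shows that such a detour is never needed between concise binary models, and here a binary gauge is easy to write down.

With $u_b=(1,x_b)$, the vertices on one side of the bipartite graph carry $\sum_bw_{ab}(x_b-1)$. Those on the other side have degree two and matrix $\mat1110$. In the basis $(1,1),(0,1)$ the first function equals $w_{ab}$ on the singleton $\{b\}$ and vanishes on all other sets. In the dual basis $(1,0),(-1,1)$ the second becomes $\mat100{-1}$. This is the dimer model with weights $-w_{ab}w_{ba}$ found in \cite{CC}. The basis is, up to order, Valiant's original one \cite{Val}.

\section{Discussion and Open Problems}
\label{sec:disc}

A binary model gauge equivalent to a Wick model is easy as it stands, with no further information supplied. The search for the gauge used only the cyclic orders at the vertices. It therefore works on any oriented surface, where it can be followed by Bravyi's evaluation with $4^g$ Pfaffians in genus $g$ \cite{Bra}. Some questions remain.
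\begin{itemize}
\item Can Wick gauges be recognized efficiently for concise models with four or more letters? The proof of Proposition \ref{prop:test} uses that every vector on an edge is a one-wire vector, and this fails for bundles.
\item Does Theorem \ref{th:main}(d) hold with polynomial bit complexity? We have not bounded the length of the numbers produced by repeated transfers.
\item Can $Z$ be computed efficiently for limits of gauge transforms of Wick models, in which some axes approach the conic $\det P=0$?
\end{itemize}

\end{document}
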